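# The Fibonacci bound on the broadcast time is attained for every sufficiently large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum broadcast time problem, a signal is to reach all nodes of a graph from a set of sources, and an informed node can call one neighbour per period. If the maximum degree is $d$, the $(d-1)$-step Fibonacci numbers give a classical lower bound on the number of periods. We prove that this bound is exact in every $d$-regular graph on $n$ nodes with girth at least $\varepsilon\log_d n$ and non-trivial eigenvalues at most $d^{1-\varepsilon}$ in absolute value, provided that $d$ is sufficiently large in terms of $\varepsilon$. The result holds for every single source, and for every set of at most $n^{1-\varepsilon}$ sources that are far apart. As a consequence, the degree/broadcast-time problem is solved for all sufficiently large degrees: for every deadline, the largest network has exactly the number of nodes that the Fibonacci bound allows. Small degrees are not covered.

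**Keywords:** Broadcasting; Bounds; Bounded Degree; Expanders; Spanning Trees

## 1 Introduction

Broadcasting is the task of passing a signal from one or several sources to all other nodes of a network. In the *whispering*, or telephone, model, time is divided into periods, and a node holding the signal calls at most one neighbour in each of them. The least number of periods needed in a graph $G$ with source set $S$ is denoted $\tau(G,S)$. Computing it is NP-hard (Slater et al., 1981), and solution methods therefore rely on good bounds. Ivanova et al. (2021) study lower bounds derived from the node degrees, and report that such bounds are often met in sufficiently dense instances.

The basic bound of this kind depends only on the maximum degree $d$. Let $f_k=0$ for $k\le0$, $f_1=1$, and $f_k=f_{k-1}+\dots+f_{k-d+1}$ for $k\ge2$. Define
$$M_d(0)=1,\qquad M_d(t)=2\sum_{k=1}^t f_k\quad(t\ge1),\qquad \varphi_d(x)=\min\{t\ge 0: M_d(t)\ge x\}.$$
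One source informs at most $M_d(t)$ nodes in $t$ periods. With $n$ nodes and $\sigma$ sources, this gives the *Fibonacci bound* $\tau(G,S)\ge\varphi_d(n/\sigma)$.

How closely a network can approach this bound, from all its nodes as single sources, has been studied since Liestman and Peters (1988). The bound is the broadcasting analogue of the Moore bound on the diameter, which is never attained when degree and diameter are both at least 3 (Bannai and Ito, 1973; Damerell, 1973). The current work shows that broadcasting behaves differently when the degree is large.

Our first contribution is a deterministic condition under which the bound is exact. Let $\lambda(G)$ be the largest absolute value of an adjacency eigenvalue of a $d$-regular graph $G$, after one copy of $d$ is removed.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12]$, there exists $d_0$ such that the following holds. Let $G$ be a $d$-regular graph on $n$ nodes, where $d\ge d_0$, $\lambda(G)\le d^{1-\varepsilon}$, and the girth is at least $\varepsilon\log_d n$. Let $S$ consist of $\sigma$ nodes, $1\le\sigma\le n^{1-\varepsilon}$, at pairwise distance at least $\max\{3,\varepsilon\log_d n\}$. Then*
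$$\tau(G,S)=\varphi_d(n/\sigma).$$

The second contribution concerns network design. The *broadcast time of a graph* is the maximum of $\tau(G,\{v\})$ over its nodes $v$. Among graphs of maximum degree at most $d$, let $b(n,d)$ be the smallest broadcast time of a graph with $n$ nodes, and let $B(d,t)$ be the largest order of a graph with broadcast time at most $t$.

**Theorem 2.** *There exists $d_1$ such that, for all $d\ge d_1$ and all $t\ge0$,*
$$B(d,t)=M_d(t).$$
*Moreover, for $d\ge d_1$, we have $b(n,d)=\varphi_d(n)$ if $nd$ is even, and $\varphi_d(n)\le b(n,d)\le\varphi_d(n)+1$ if $nd$ is odd.*

When $n=M_d(t)$, not a single call may be wasted. Each node informed early must inform *all* its other neighbours, and the resulting tree must also reach every node. The proof meets the first requirement by keeping the growing ends of the tree far from each other. It meets the second by repeatedly directing a few branches into the regions that the tree has missed.

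After a review of related work, notation is fixed in Section 2, and the lower bound is recalled in Section 3. Section 4 collects properties of expanders. Theorem 1 is proved in Section 5 and Theorem 2 in Section 6, before Section 7 concludes.

### 1.1 Literature overview

The Fibonacci bound goes back to Liestman and Peters (1988), Capocelli et al. (1990), and Bermond et al. (1992). Its multi-source form is given by Ivanova et al. (2021). The first three works, and Bermond and Peyrat (1988), also construct bounded-degree networks whose broadcast time is within a constant factor of the bound.

The function $B(d,t)$ is studied by Dinneen et al. (1991) and Dinneen et al. (2002). Hypercubes attain $M_d(t)$ for $t\le d$, and Dinneen et al. (1991) attain it for $t=d+1$ by Cayley graphs of dihedral groups. To our knowledge, there was no $d\ge3$ for which $B(d,t)$ was known for infinitely many $t$. For the related problem where the number of edges is restricted instead of the degree, see Fraigniaud and Harutyunyan (2026).

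Theorem 1 can also be read as a result on embedding trees in expanders, a subject initiated by Friedman and Pippenger (1987). Chen and Zhang (2026) show that a $d$-regular graph contains all spanning trees of maximum degree at most $c(d/\lambda(G))^{1/4}$, for a constant $c>0$. Results of this type do not apply here, since a linear number of nodes in our tree have degree exactly $d$.

Several ingredients of the proof have precedents. Random growth of trees in graphs of large girth is analysed by Sudakov and Vondrák (2010), and Girão and Hurley (2024) keep branches apart in order to embed induced trees. Completing a spanning tree by a matching is standard (Krivelevich, 2010), and so is the use of Hall-type theorems to find disjoint paths in expanders (e.g., Bucić and Montgomery, 2024).

## 2 Network model and definitions

Graphs are finite and simple, $d\ge3$, and $\log$ has base 2. The network is $G=(V,E)$, with $n=|V|$, and $S\subseteq V$ is a set of $\sigma$ sources.

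**Definition 1.** At time 0, the informed nodes are the sources. In period $t=1,2,\dots$, each node informed by time $t-1$ may call one neighbour, which is then informed at time $t$. The least time by which all nodes can be informed is $\tau(G,S)$.

**Problem 1** (Degree/Broadcast Time). Given $d$ and $t$, find $B(d,t)$.

Distances are measured in $G$, unless we write $H$-distance for a subgraph $H$. The subgraph induced by $P\subseteq V$ is $G[P]$. If the maximum degree is $d$, at most $2d^q$ nodes lie within distance $q$ of a given node.

## 3 Lower bounds

The *ideal forest* is an infinite forest describing a broadcast in which no call is wasted. It has $\sigma$ roots of time 0, each with $d$ children of times $1,\dots,d$. Any other node, of time $j$, has $d-1$ children of times $j+1,\dots,j+d-1$.

From time 1 on, a root and its first child behave alike. Hence $2\sigma f_j$ nodes have time $j\ge2$, and $\sigma M_d(t)$ nodes have time at most $t$.

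Any broadcast in a graph of maximum degree at most $d$ maps injectively into the ideal forest, by sending the $i$th node informed by $u$ to the $i$th child of the image of $u$. The map does not increase times, which proves the Fibonacci bound.

**Observation 3.** $\frac32M_d(t)\le M_d(t+1)\le2M_d(t)$.

*Proof.* Consider the ideal nodes of time at most $t$. Each makes at most one call in period $t+1$. The leaves of this finite forest all make one, and a node that makes none has at least two children in it. A finite rooted forest has more leaves than nodes with at least two children. ∎

The next proposition shows that some girth condition is needed in Theorem 1.

**Proposition 4.** *If a graph of maximum degree at most $d$ has $M_d(t)$ nodes and broadcast time $t\ge1$, then its girth exceeds $2\lfloor (t-1)/(d-1)\rfloor$.*

*Proof.* Let $\rho=\lfloor (t-1)/(d-1)\rfloor$. For any source $v$, the map above is onto the ideal nodes of time at most $t$. These include all nodes of depth at most $\rho$. Thus the broadcast tree contains every edge incident with a node at distance less than $\rho$ from $v$. A cycle of length at most $2\rho$ through $v$ would consist of such edges only. ∎

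For fixed $d$, the girth of a uniformly random regular graph is bounded in probability. With probability tending to one as $t$ grows, such a graph on $M_d(t)$ nodes therefore fails to have broadcast time $t$.

## 4 Properties of expanders

In Sections 4 and 5, $G$, $S$, and $\varepsilon$ are as in Theorem 1. Inequalities are asserted for $d$ sufficiently large in terms of $\varepsilon$ alone.

By the expander mixing lemma (Alon and Chung, 1988), applied to the $s$th power of the adjacency matrix, the number $w_s(A,C)$ of walks of length $s$ from $A\subseteq V$ to $C\subseteq V$ satisfies
$$\left|w_s(A,C)-d^s|A||C|/n\right|\le d^{(1-\varepsilon)s}\sqrt{|A||C|}.\tag{1}$$
In particular, two sets of more than $d^{-\varepsilon}n$ nodes each are joined by an edge.

In Lemmas 5–7, $\delta$ is any number in $[d^{-\varepsilon/3},1]$.

**Lemma 5.**

(a) *If every node of $A$ has at least $\delta d$ neighbours in $C$, then $|C|\ge\min\{2d^\varepsilon|A|,\delta n/2\}$.*

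(b) *Suppose that every node of $W\cup P$ has at least $\delta d$ neighbours in $P$, and that $|U|\le\min\{d^\varepsilon|W|,\delta n/4\}$. Let $W_j$ consist of the ends of walks of length $j$ that start in $W$ and continue in $P\setminus U$. Then $|W_j|\ge\min\{d^{\varepsilon j}|W|,\delta n/4\}$.*

*Proof.* If $|C|\le\delta n/2$, then (1) gives $|C|\ge\delta^2d^{2\varepsilon}|A|/4\ge2d^\varepsilon|A|$, proving (a). By (a),
$$|W_{j+1}|\ge\min\{2d^\varepsilon|W_j|,\delta n/2\}-|U|,$$
and (b) follows by induction. ∎

Taking $P=V$, we see that a ball of radius $j$ has at least $\min\{d^{\varepsilon j},n/4\}$ nodes. Hence
$$\operatorname{diam}G\le2\lceil\varepsilon^{-1}\log_dn\rceil+1\le5\varepsilon^{-1}\log_dn.\tag{2}$$

**Lemma 6.** *Let $W$ and $A$ be non-empty, and let every node of $W\cup A\cup P$ have at least $\delta d$ neighbours in $P$. Suppose that every node of $P$ is joined to $A$ by a path in $G[P]$ of length at most $a$, where $a\ge1$ is an integer. If $U\cap W=\emptyset$ and*
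$$|U|\le\min\{d^\varepsilon|W|,\ |A|/2,\ \delta n/4\},$$
*then some path from $W$ to $A$ of length at most $9a/\varepsilon$ avoids $U$ and has all its inner nodes in $P$.*

*Proof.* Let $j=\lceil(a+2)/\varepsilon\rceil$. If $|W_j|>2d^a|U|$, some node of $W_j$ has distance more than $a$ from $U$. Its path to $A$ avoids $U$, and we obtain a suitable walk of length at most $j+a$.

Otherwise, since $d^{\varepsilon j}|W|>2d^a|U|$, Lemma 5(b) yields $\delta n/4\le|W_j|\le2d^a|U|$. The set $A'=A\setminus U$ has at least $|U|$ nodes, so the same lemma gives $|A'_j|\ge\delta n/4$. An edge joins $W_j$ and $A'_j$, and we obtain a suitable walk of length $2j+1$.

In both cases, the walk has length at most $9a/\varepsilon$ and contains the required path. ∎

**Lemma 7.** *Let $A$ and $C$ be disjoint, with $|A|\le|C|$, and let every node of $A$ have at least $\delta d$ neighbours in $C$. Suppose that $|C|-|A|\ge d^{-\varepsilon}n$, or that every node of $C$ has at least $\delta d$ neighbours in $A$. Then $A$ can be matched into $C$.*

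*Proof.* If not, Hall's theorem gives a set $A'\subseteq A$ with fewer than $|A'|$ neighbours in $C$. By Lemma 5(a), $|A'|>\delta n/2$. The set $C'$ of nodes in $C$ without a neighbour in $A'$ therefore satisfies
$$d^{-\varepsilon}n\ge|C'|>|C|-|A|+|A\setminus A'|.$$
This contradicts the first alternative. Under the second, Lemma 5(a) gives $|A\setminus A'|\ge|C'|$, which is also a contradiction. ∎

We also use the independent transversal theorem of Haxell (1995, 2001), in its total domination form (see Aharoni et al., 2007).

**Lemma 8** (Haxell). *Let $\mathcal V_1,\dots,\mathcal V_p$ be disjoint finite sets of options, with a symmetric conflict relation between options from different sets. Suppose that for every non-empty $I\subseteq\{1,\dots,p\}$ and every $\mathcal U\subseteq\bigcup_{i\in I}\mathcal V_i$ with $|\mathcal U|\le2|I|$, some option in $\bigcup_{i\in I}\mathcal V_i$ conflicts with no member of $\mathcal U$. Then one option can be chosen from each $\mathcal V_i$ so that no two of them conflict.*

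## 5 Upper bounds

Let $T=\varphi_d(n/\sigma)$. We construct a broadcast that ends at time $T$.

The *level* of an ideal node is $T$ minus its time, and may be negative. Let $N_k$ be the number of ideal nodes of level at least $k$. Then $N_1<n\le N_0$, and Observation 3 gives
$$2^{-k}n\le N_k\le(2/3)^{k-1}n\qquad(1\le k\le T).\tag{3}$$
The upper bound also holds for $k>T$. Since $N_T=\sigma\le n^{1-\varepsilon}$, it follows that
$$\varepsilon\log n\le T\le3\log n.\tag{4}$$
Fix a multiple $L$ of 16 with $L\ge400/\varepsilon^3$, depending only on $\varepsilon$, and put
$$D=L^5\lceil\log d\rceil,\qquad g=\varepsilon\log_dn.$$

### 5.1 Partial forests

**Definition 2.** A *partial forest* is a forest $F\subseteq G$ whose components are rooted at the sources, one at each, and in which every node is of one of two kinds. A *settled* node has all its $d$ edges in $F$. A *bud* is a leaf that is not a source. The nodes carry levels as in the ideal forest: sources have level $T$, and the children of a settled node of level $j$ have the consecutive levels $j-1,j-2,\dots$ in some order.

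Let $K$ be the set of settled nodes, $X$ the set of buds, and $H=G-K$. The buds are exactly the nodes of $H$ with a neighbour in $K$, and each has only one such neighbour. A path from $H$ to $K$ must therefore pass through a bud.

A set of nodes is *$\rho$-separated* if its pairwise $H$-distances exceed $\rho$. Settling more nodes cannot decrease the $H$-distances between those that remain.

**Definition 3.** For an integer $h\ge2$, a partial forest is *$h$-good* if

1. every settled non-source has level greater than $Dh$, and every bud has level at most $Dh$,
2. $X$ is $h$-separated, and
3. every node of $G$ is within distance $L^{11}h$ of $K$.

**Observation 9.** *Let $F$ be $h$-good, with $T>Dh$. Then $|K|=N_{Dh+1}$. Any set of buds with distinct parents can be given level $Dh$ by exchanging levels between sibling buds.*

*Proof.* By condition 1, $K$ corresponds to the ideal nodes of level greater than $Dh$. The parent of a bud has level greater than $Dh$, and its children have consecutive levels. One child therefore has level exactly $Dh$. This child is a bud, and the two levels can be exchanged. ∎

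In Sections 5.2 and 5.3, we fix $h\ge2$ and write
$$r_1=Lh,\qquad r_2=L^2h,\qquad r_3=L^3h,\qquad \ell=L^4h.$$
Assuming that $\ell\le g/4$, we turn an $\ell$-good partial forest into an $h$-good one.

### 5.2 Reaching remote nodes

Condition 3 is established first. One path is led from the forest into each remote region, at the cost of a factor $L$ in the separation.

**Lemma 10.** *If $\ell\le g/4$ and an $\ell$-good partial forest exists, then there is a partial forest in which the settled non-sources have level greater than $Dh$, the buds have level at most $D\ell$ and are $r_3$-separated, and every node is within distance $L^{11}h$ of $K$.*

*Proof.* Start from an $\ell$-good forest, and let $c=L^6\ell=L^{10}h$. If $d^{\varepsilon c}>n/4$, every ball of radius $c$ has at least $n/4$ nodes. Then $\operatorname{diam}G\le2c+1$, and the given forest has the required properties.

Assume therefore that $d^{\varepsilon c}\le n/4$. Then
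$$2^{D\ell}\le d^{2c/L}\le d^{\varepsilon^2c/4}\le n^{\varepsilon/4}.$$
Thus $D\ell<T$ by (4). Observation 9 and (3) give $|K|\ge d^{-\varepsilon c/4}n/2$.

Take a maximal set of nodes that have distance more than $c$ from $K$ and more than $2c$ from each other. The balls $\Gamma_1,\dots,\Gamma_p$ of radius $c$ around them are disjoint, lie in $H$, and have at least $d^{\varepsilon c}$ nodes each. Hence $p\le d^{-\varepsilon c}n$. Once a node in each ball is settled, every node is within distance $3c\le L^{11}h$ of a settled node.

*Options and conflicts.* Let $a$ be the largest distance from a node to $K$, and put $m=9a/\varepsilon$ and $r=r_3+2$. By condition 3 and (2),
$$m\le L^{12}\ell\qquad\text{and}\qquad m\le45g/\varepsilon^3.$$
An option for $\Gamma_i$ is a path $Q$ in $H$ of length at most $m$, from $\Gamma_i$ to a bud, such that

- (i) $Q$ has $H$-distance more than $r$ from all other buds, and
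- (ii) $Q$ has no *shortcut*, meaning a path in $H$ of length between 1 and $r$ that has both ends in $Q$ and shares no edge and no inner node with $Q$.

Options for different balls conflict if their distance in $G$ is at most $r$.

*Verification of Haxell's condition.* Let $I$ and $\mathcal U$ be as in Lemma 8, and let $U$ consist of the nodes within distance $\ell$ of a path in $\mathcal U$. Then
$$|U|\le4|I|(m+1)d^\ell\le|I|d^{2\ell}\le d^{-\varepsilon c/2}n\le\min\{|K|/2,n/4\}.$$
The set $W=\bigcup_{i\in I}\Gamma_i\setminus U$ has more than $|U|$ nodes. Lemma 6, with $P=V$ and $\delta=1$, gives a path of length at most $m$ from $W$ to $K$ that avoids $U$.

Follow this path to its first node $w$ within $H$-distance $\ell/2$ of a bud $x$, and continue along a shortest path in $H$ to $x$. The buds are $\ell$-separated, so $x$ is the bud nearest to $w$, and the new path has length at most $m$. It has $H$-distance more than $\ell/2$ from all other buds. Since its last segment is within distance $\ell/2$ of $w\notin U$, it also has distance more than $\ell/2$ from the paths in $\mathcal U$.

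While the path has a shortcut, substitute the shortcut for the subpath between its ends. The two form a cycle, so each substitution reduces the length by at least $g-2r\ge g/2$. At most $90/\varepsilon^3$ substitutions are made. Each keeps the ends of the path, and yields a path whose nodes are within $H$-distance $r$ of the previous one. Since $(90/\varepsilon^3+1)r\le\ell/2$, the final path is an option that conflicts with no member of $\mathcal U$.

*Extension of the forest.* Lemma 8 gives non-conflicting paths $Q_1,\dots,Q_p$. Their buds have distinct parents, and by Observation 9 we give them level $D\ell$. Settle all nodes of each $Q_i$, starting from its bud, and let each node give the highest level among its children to its successor on the path. The new settled nodes have level at least $D\ell-m>Dh$.

By (ii), $Q_i$ has no chord, and no node outside it has two neighbours on it. By (i) and the absence of conflicts, the attached trees are disjoint and avoid the other buds. The result is thus a partial forest.

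Finally, suppose that two buds are joined in the new graph $H$ by a path of length at most $r_3$. At least one of them is new. Extend the path to the parent of each new end. The result contradicts (i), (ii), or the absence of conflicts, unless the two buds have the same parent, in which case it contradicts the girth. ∎

### 5.3 Growing the forest

Next, the buds of high level are developed until all buds have level at most $Dh$. Every neighbour of a newly settled node must be used, so the only freedom lies in the order of the calls. The idea is that a node called late has few descendants of high level. Most of the growth therefore follows a small set of directions, which can be chosen.

**Lemma 11.** *If $\ell\le g/4$, a partial forest with the properties in Lemma 10 can be extended to an $h$-good one.*

*Proof.* Call a bud *active* if its level exceeds $Dh$, and *idle* otherwise. We extend the forest in steps. All settled non-sources will have level greater than $Dh$, and after $i$ steps:

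- (I1) active buds have level at most $(D-i)\ell$;
- (I2) active buds are $r_3$-separated, and have $H$-distance more than $r_1$ from the idle buds;
- (I3) idle buds are $h$-separated, and form a union of $i+1$ sets, each of which is $r_2$-separated.

These conditions hold for $i=0$. For $i=D$, no active bud remains, and the forest is $h$-good. It suffices to describe the step from $i<D$ to $i+1$.

*Branches.* A *branch* at an active bud $x$ is grown in $G$, with $x$ at depth 0. Every node of depth less than $\ell$ and level greater than $Dh$ receives its $d-1$ neighbours other than its parent as children, with levels assigned in some order. Since $2\ell+2<g$, the result is a tree that avoids the parent of $x$.

A non-leaf node is determined by the level drops along its path from $x$. These are fewer than $\ell$ positive integers with sum at most $D\ell$. The number of nodes in a branch is hence at most
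$$d\sum_{s<\ell}\binom{D\ell}{s}\le d(eD)^\ell\le2^{-\ell}d^{2h},$$
where we used $(2eD)^{L^4}\le d$.

In a *random* branch, all orders are chosen uniformly and independently. By symmetry, the $(d-1)^s$ paths of length $s\le\ell$ that leave $x$ away from its parent are equally likely to belong to the branch. Therefore,
$$\Pr[\text{the branch contains a given path of length } s \text{ from } x]\le d^{2h-s}.\tag{5}$$

Let $O$ be a $\rho$-separated set, and let $q,u\ge0$ be integers with $u\le s$ and $u+q\le\rho/2$. We count the paths in $H$ of length $s$ from $x$ that end within $H$-distance $q$ of $O$. The first $s-u$ edges can be chosen in at most $d^{s-u}$ ways. At most one node of $O$ is within $H$-distance $u+q$ of the node then reached. This leaves at most $2d^q$ possible ends, and by the girth each end determines the path. From (5),
$$\Pr[\text{the branch contains such a path}]\le2d^{2h+q-u}.\tag{6}$$

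*Options.* An option for $x$ is a branch that lies in $H$ and satisfies the following:

- (C1) it has $H$-distance more than $r_3/8$ from the other active buds;
- (C2) it has $H$-distance more than $h$ from the idle buds;
- (C3) its nodes of depth $\ell$ have $H$-distance more than $r_1$ from the idle buds.

A branch can leave $H$ only through another bud. A branch that is not an option therefore contains a path in $H$ from $x$ whose end violates (C1), (C2), or (C3). By (I2), the length of this path is at least $r_3/4$ in the first case and at least $r_1/2$ in the second. In the third it is $\ell$.

Apply (6) to the three cases with
$$(\rho,q,u)=(r_3,\ r_3/8,\ r_3/4),\qquad(r_2,\ h,\ r_1/2),\qquad(r_2,\ r_1,\ r_2/4),$$
the last two for each of the at most $D$ sets in (I3). In all cases, $u-q\ge4h$. Summing over the lengths, a random branch fails to be an option with probability at most
$$(2D+1)\,\ell\cdot2d^{-2h}<\tfrac14 .$$
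The last inequality is uniform in $h$, as $\ell d^{-2h}\le L^4/d$.

*Conflicts.* Options for different buds conflict if their $H$-distance is at most $r_2$, or if they have nodes of depth $\ell$ at $H$-distance at most $r_3$ from each other.

Let $I$ be a non-empty set of active buds, and let $\mathcal U$ consist of at most $2|I|$ of their options. By (3),
$$|I|\le N_{Dh+1}\le(2/3)^{Dh}n\le d^{-5\ell}n.$$
For $q\in\{r_2,r_3\}$, let $U_q$ be the set of nodes within distance $q$ of a member of $\mathcal U$. Then $|U_q|\le4|I|d^{2h+q}\le|I|d^{2q}$.

Suppose that an option for $x\in I$ conflicts with a member of $\mathcal U$. We claim that for some $q\in\{r_2,r_3\}$, it has a node in $U_q$ at a depth $s\ge Lq/16$. For a conflict of the second kind, take $q=r_3$ and $s=\ell$. For the first kind, take $q=r_2$. The member of $\mathcal U$ belongs to another bud and satisfies (C1), so the offending node has depth at least $r_3/8-r_2\ge Lr_2/16$.

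Choose $x\in I$ uniformly, and then a random branch at $x$. By (5) and (1), for each such pair $(q,s)$, the branch has a node in $U_q$ at depth $s$ with probability at most
$$\frac{d^{2h-s}\,w_s(I,U_q)}{|I|}\le d^{2h}\left(\frac{|U_q|}n+d^{-\varepsilon s}\sqrt{\frac{|U_q|}{|I|}}\right)\le d^{2h}\left(d^{2q-5\ell}+d^{\,q-\varepsilon Lq/16}\right)\le2d^{-2h}.$$
The sum over the at most $2\ell$ pairs is less than $\frac14$. With probability at least $\frac12$, the branch is thus an option that conflicts with no member of $\mathcal U$.

*Extension of the forest.* Lemma 8 gives non-conflicting options for all active buds. They are disjoint and avoid the other nodes of the forest, so attaching them yields a partial forest. The new buds are their leaves. A leaf is active only if it has depth $\ell$, which gives (I1).

In the new graph $H$, two leaves of the same branch have distance at least $g-2\ell>r_3$. Leaves of different branches have distance more than $r_2$, and more than $r_3$ if both are active. Together with (C3), this gives (I2). The new idle buds form one additional $r_2$-separated set, and (C2) keeps them away from the old ones. This gives (I3). ∎

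**Proposition 12.** *If $T>2D$, there is a 2-good partial forest.*

*Proof.* Let $\ell^*$ be the smallest number of the form $2L^{4i}$ with $D\ell^*\ge T$. Then $i\ge1$, and by (4),
$$\ell^*<L^4T/D\le3g/(\varepsilon L)\le g/4.$$
The stars centred at the sources form a partial forest with $K=S$. Its buds have level less than $D\ell^*$, and pairwise $H$-distance at least $g-2>\ell^*$. By (2) and (4),
$$\operatorname{diam}G\le5\varepsilon^{-2}T/\log d\le10\varepsilon^{-2}L^5\ell^*\le L^{11}\ell^*.$$
The forest is thus $\ell^*$-good. Apply Lemmas 10 and 11 alternately, $i$ times each. ∎

### 5.4 The final periods

Only $O(\log d)$ periods remain, so the nodes informed from now on need few of their neighbours. Each remaining period will be a matching. The difficulty is the last one, in which every uninformed node must be called. To prepare for it, we arrange that a set $Z$ meeting all neighbourhoods is informed beforehand.

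**Proposition 13.** $\tau(G,S)\le T$.

*Proof.* Put $k=\min\{T,2D\}$, so that $\varepsilon\log d\le k\le2D<d$. If $T>2D$, take $K$, $X$, and $H$ from Proposition 12. Otherwise, let $K=\emptyset$, $H=G$, and $X=S$, and regard the sources as buds of level $k$. In both cases:

- (F1) $|K\cup X|\le d^{-\varepsilon}n$, and every node of $H$ has at most one neighbour in $K\cup X$;
- (F2) every node of $H$ is within $H$-distance $a_0=2L^{11}$ of $X$;
- (F3) any set of buds at pairwise distance at least 3 can be given level $k$, without changing the number of buds of each level.

In the first case, these follow from Definition 3, Observation 9, and (3), using $|X|\le d|K|$. In the second, they follow from the assumptions on $S$, together with (2) and (4).

The settled nodes make the calls prescribed by the levels. All of $K$ is then informed, and the set $X_j$ of buds of level $j\ge0$ is informed at time $T-j$. It remains to schedule the calls made by nodes of $H$. Define
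$$n_j=\sum_{i=j}^k2^{i-j}|X_i|\qquad(0\le j\le k).$$
Since $k<d$, an ideal node of level $i\le k$ has $2^{i-j}$ descendants of level at least $j$, itself included. Hence $n_j=N_j-|K|$, and
$$n_j=2n_{j+1}+|X_j|\quad(j<k),\qquad n_1<|V(H)|\le n_0.\tag{7}$$

*Step 1: reserved sets.* Let $\delta=d^{-\varepsilon/8}$ and $\zeta=d^{-\varepsilon/4}$. Assign each node of $V(H)\setminus X$ independently to at most one of the sets $P_0,Y_0,\dots,Y_{k-1},Z$. The probability is $2\zeta$ for $Z$, and $2\delta$ for each of the others.

We require each node of $H$ to have between $\zeta d$ and $3\zeta d$ neighbours in $Z$, and between $\delta d$ and $3\delta d$ in each other set. By (F1) and Chernoff's inequality, a given node fails with probability at most $e^{-\sqrt d}$. Its failure is mutually independent of all but at most $d^2$ of the other failures. By the Lovász local lemma (see Alon and Spencer, 2016), some assignment meets all requirements. Counting edges shows that $|Z|\le4\zeta n$, and that each other set has at most $4\delta n$ nodes.

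*Step 2: connecting $P_0$ to the buds.* Let $c_0=\lceil(2a_0+3)/\varepsilon\rceil$. By Lemma 5(b), every ball of radius $c_0$ in $G[P_0]$ has at least $\min\{d^{2a_0+3},\delta n/4\}$ nodes. We choose *representatives* in $P_0$ with two properties: their pairwise distances in $G$ exceed $2a_0+2$, and every node of $P_0$ is within $G[P_0]$-distance $3c_0$ of one of them.

If $\delta n/4\le d^{2a_0+3}$, then $G[P_0]$ has diameter at most $2c_0+1$, and a single representative suffices. Otherwise, take a maximal set of nodes at pairwise $G[P_0]$-distance more than $2c_0$. The balls of radius $c_0$ around them in $G[P_0]$ are disjoint, and have at least $d^{2a_0+3}$ nodes each. Any node is within distance $2a_0+2$ of at most $2d^{2a_0+2}$ nodes, so Lemma 8 gives one representative from each ball.

Join each representative to a nearest bud by a shortest path in $H$. By (F2), these paths have pairwise distance at least 3, and by (F3) we give their buds level $k$. Add the nodes of the paths to $P_0$, obtaining $P$, and delete them from $Z$ and from the sets $Y_j$. A node has at most $a_0+1$ neighbours on the paths. We now have the following:

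- The sets $P,Z,Y_0,\dots,Y_{k-1}$ are disjoint. Only $P$ meets $X$, and $P\cap X\subseteq X_k$.
- Each node of $H$ has at least $\delta d$ neighbours in $P$, and at least $\zeta d/2$ in each other set.
- Each node of $P$ is joined to $X_k$ by a path in $G[P]$ of length at most $a_1=3c_0+a_0$.

Put $m_1=\lceil9a_1/\varepsilon\rceil$ and $j_0=m_1+2$. Both depend only on $\varepsilon$, so $j_0<k$.

*Step 3: ordinary calls.* Let $A_j$ be the set of nodes of $H$ that are informed by time $T-j$. Then $A_k=X_k$, and $|A_j|\le n_j$ whatever calls are made.

For $1\le j<k$, a node of $H$ is *free* in period $T-j$ if it is uninformed, lies outside $X\cup Z\cup Y_0\cup\dots\cup Y_{j-1}$, and is not on one of the *routes* chosen at time $T-j_0$ in Step 4. The routes will have at most $(m_1+1)|Z|$ nodes, and their uninformed nodes will lie in $P\cup Z$. Before period $T$, nodes of $H$ call only free nodes or nodes on routes. All of $Y_j$ is therefore free in period $T-j$.

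By (7), $|A_{j+1}|\le n_2<n/2$. The sets $K$, $X$, $Z$, $Y_0,\dots,Y_{k-1}$ and the routes have fewer than $0.1n$ nodes in total, so at least $0.4n$ nodes are free. By Lemma 7, with $\zeta/2$ in place of $\delta$, any set of at most $\lceil0.3n\rceil$ nodes of $A_{j+1}$ can call distinct free nodes.

For $j\ge2$, we have $|A_{j+1}|\le n_3<n/4$. In these periods, every node of $A_{j+1}$ calls a free node, unless it is passing the signal along a route. No call is wasted, and so $|A_j|=n_j$ for all $j\ge2$.

*Step 4: routes to $Z$.* At time $T-j_0$, the informed set $A=A_{j_0}$ satisfies
$$|A|=n_{j_0}\ge2^{-j_0}n_0-|X|\ge2^{-j_0-1}n.$$
An option for $z\in Z$ is a path from $z$ to $A$, of length at most $m_1$, with its inner nodes in $P\setminus A$. Options for different nodes conflict if they intersect.

Given $I\subseteq Z$ and $\mathcal U$ as in Lemma 8, let $U$ consist of the nodes outside $Z$ on the paths in $\mathcal U$. Since $|I|\le4\zeta n$,
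$$|U|\le2m_1|I|\le\min\{d^\varepsilon|I|,\ |A|/2,\ \delta n/4\}.$$
Lemma 6, with $W=I$, gives a path from $I$ to $A$ that avoids $U$. Cut at its first node in $A$, it is an option that conflicts with no member of $\mathcal U$.

Lemma 8 thus provides disjoint paths for all $z\in Z$, and these are the routes. The signal advances by one edge per period along each of them. As $j_0-m_1=2$, we get $Z\subseteq A_2$.

*Step 5: the last two periods.* In period $T-1$, let $\min\{n_2,\lceil0.3n\rceil\}$ nodes of $A_2$ call free nodes. Then $|A_1|=n_1$ or $|A_1|\ge0.6n$.

The nodes that must be called from $A_1$ in period $T$ form the set $R=V(H)\setminus(A_1\cup X_0)$. In the first case, (7) gives $|R|\le n_0-n_1-|X_0|=n_1$. In the second, $|R|\le0.4n$. Either way, $|R|\le|A_1|$.

Since $Z\subseteq A_1$ and $Y_0\subseteq R$, every node of $R$ has at least $\zeta d/2$ neighbours in $A_1$, and vice versa. Lemma 7 matches $R$ into $A_1$, which completes the broadcast at time $T$. ∎

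Proposition 13 and the Fibonacci bound together prove Theorem 1.

## 6 Optimal networks

Graphs satisfying the assumptions of Theorem 1 are obtained by the familiar method of switching away the short cycles of a random regular graph.

**Lemma 14.** *Let $d$ be sufficiently large, $n>d^{60}$, and $nd$ even. There is a $d$-regular graph $G$ on $n$ nodes with $\lambda(G)\le d^{19/20}$ and girth at least $g=\frac1{20}\log_dn$.*

*Proof.* We use two facts about a uniformly random $d$-regular graph in this range. With probability tending to one as $n\to\infty$, it has $\lambda\le\alpha\sqrt d$, where $\alpha$ is an absolute constant (Cook et al., 2018). Further, any $j\le\log n$ prescribed edges are all present with probability at most $(2d/n)^j$ (McKay, 1981).

Call a cycle *short* if its length is less than $g$. The expected number of short cycles is at most $2(2d)^g\le2n^{1/10}$. If two of them meet, their union contains a tree on $v<2g$ nodes with two extra edges. The expected number of such subgraphs is at most
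$$\sum_{v<2g}\binom nv v^{v+2}\left(\frac{2d}n\right)^{v+1}\le(2g)^3(2ed)^{2g}\,\frac{2d}n\le n^{-1/2}.$$
Hence some $d$-regular graph has $\lambda\le\alpha\sqrt d$ and at most $n^{1/5}$ short cycles, all node-disjoint.

Choose an edge $u_iv_i$ on each short cycle. Choose greedily equally many edges $u_i'v_i'$, at distance at least $g$ from the short cycles and from each other. This is possible, since at most $2n^{1/5}(g+2)d^g<n/2$ nodes are excluded at any point. Replace each pair $u_iv_i$, $u_i'v_i'$ by $u_iu_i'$, $v_iv_i'$. One matching is exchanged for another on the same nodes, so the graph remains $d$-regular, and $\lambda$ increases by at most 2.

A short cycle in the new graph would contain a new edge, say $u_iu_i'$. Follow the cycle from $u_i'$ along old edges until a new edge is met. By the distance condition, the node reached is $v_i'$. The deleted edge $u_i'v_i'$ would then have been on a short cycle, contrary to its choice. ∎

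*Proof of Theorem 2.* The Fibonacci bound gives $b(n,d)\ge\varphi_d(n)\ge\lceil\log n\rceil$. For the upper bounds, we distinguish four cases.

If $n\le d+1$, the complete graph has broadcast time $\lceil\log n\rceil$.

If $n>d^{60}$ and $nd$ is even, Lemma 14 and Theorem 1 with $\varepsilon=1/20$ give $b(n,d)=\varphi_d(n)$.

If $d+1<n\le d^{60}$, put $d'=2\lceil\log n\rceil$. For large $d$, the even number $d'$ is large, $d'\le d$, and $n>(d')^{60}$. As $M_{d'}(t)=2^t$ for $t\le d'$, the previous case gives $b(n,d)\le b(n,d')=\lceil\log n\rceil$.

If $n>d^{60}$ and $nd$ is odd, subdivide an edge $uv$ of an optimal graph on $n-1$ nodes. A broadcast that uses $uv$ is relayed through the new node, which delays one subtree by one period. A broadcast that does not use it informs the new node in one extra period. If the new node is the source, it first calls $u$, and later takes over any call from $u$ to $v$. Hence $b(n,d)\le\varphi_d(n)+1$.

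Finally, $M_d(t)$ is even for $t\ge1$, so $b(M_d(t),d)=t$ and $B(d,t)=M_d(t)$. The case $t=0$ is trivial. ∎

**Remark 15.** The parity exception cannot be removed. If $nd$ is odd, some node has degree less than $d$, and it informs at most $M_d(t+1)/2$ nodes in $t$ periods. For $t>d$, this number is at most $M_d(t)-2$. For odd $d\ge d_1$, $t>d$, and $n=M_d(t)-1$, we therefore have $b(n,d)=\varphi_d(n)+1$.

**Remark 16.** Theorem 1 also gives explicit optimal networks. The non-bipartite Ramanujan graphs of Lubotzky et al. (1988) have degree $d=p+1$ for a prime $p\equiv1\pmod 4$, satisfy $\lambda\le2\sqrt p$, and have girth at least $\frac23\log_dn$. When $p$ is sufficiently large, Theorem 1 applies with $\varepsilon=1/3$. From every node of each such graph, the minimum broadcast time is then exactly $\varphi_d(n)$.

## 7 Concluding Remarks

The Fibonacci bound uses nothing about a network except its order and maximum degree. We have shown that it nevertheless equals the minimum broadcast time in all expanders of large degree that meet the spectral and girth conditions of Theorem 1. This determines $B(d,t)$ for every deadline once $d$ is large enough.

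The degree thresholds given by the proof are very large, and no attempt has been made to reduce them. The method says nothing about small degrees, and we make no claim about the time needed to compute the schedules. Finding the smallest degree for which $B(d,t)=M_d(t)$ holds for all large $t$ is a natural topic for future research. By Proposition 4, equality for $d=3$ would require cubic graphs of girth at least about $1.44\log n$.

## References

Aharoni, R., Berger, E., Ziv, R., 2007. Independent systems of representatives in weighted graphs. *Combinatorica* 27, 253–267.

Alon, N., Chung, F.R.K., 1988. Explicit construction of linear sized tolerant networks. *Discrete Mathematics* 72, 15–19.

Alon, N., Spencer, J.H., 2016. *The Probabilistic Method*, 4th edn. Wiley.

Bannai, E., Ito, T., 1973. On finite Moore graphs. *Journal of the Faculty of Science, University of Tokyo, Section IA* 20, 191–208.

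Bermond, J.-C., Hell, P., Liestman, A.L., Peters, J.G., 1992. Broadcasting in bounded degree graphs. *SIAM Journal on Discrete Mathematics* 5, 10–24.

Bermond, J.-C., Peyrat, C., 1988. Broadcasting in de Bruijn networks. *Congressus Numerantium* 66, 283–292.

Bucić, M., Montgomery, R., 2024. Towards the Erdős–Gallai cycle decomposition conjecture. *Advances in Mathematics* 437, 109434.

Capocelli, R.M., Gargano, L., Vaccaro, U., 1990. Time bounds for broadcasting in bounded degree graphs. *Lecture Notes in Computer Science* 411, 19–33.

Chen, Z., Zhang, X.-D., 2026. On the Alon–Krivelevich–Sudakov conjecture for spanning trees. arXiv:2612.32737.

Cook, N., Goldstein, L., Johnson, T., 2018. Size biased couplings and the spectral gap for random regular graphs. *Annals of Probability* 46, 72–125.

Damerell, R.M., 1973. On Moore graphs. *Proceedings of the Cambridge Philosophical Society* 74, 227–236.

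Dinneen, M.J., Fellows, M.R., Faber, V., 1991. Algebraic constructions of efficient broadcast networks. *Lecture Notes in Computer Science* 539, 152–158.

Dinneen, M.J., Pritchard, G., Wilson, M.C., 2002. Degree- and time-constrained broadcast networks. *Networks* 39, 121–129.

Fraigniaud, P., Harutyunyan, H., 2026. Sparse relaxed broadcast graphs. arXiv:2607.07260.

Friedman, J., Pippenger, N., 1987. Expanding graphs contain all small trees. *Combinatorica* 7, 71–76.

Girão, A., Hurley, E., 2024. Embedding induced trees in sparse expanding graphs. arXiv:2406.04260.

Haxell, P.E., 1995. A condition for matchability in hypergraphs. *Graphs and Combinatorics* 11, 245–248.

Haxell, P.E., 2001. A note on vertex list colouring. *Combinatorics, Probability and Computing* 10, 345–347.

Ivanova, M., Haugland, D., Tvedt, B.H., 2021. Strong bounds and exact solutions to the minimum broadcast time problem. arXiv:2107.06359.

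Krivelevich, M., 2010. Embedding spanning trees in random graphs. *SIAM Journal on Discrete Mathematics* 24, 1495–1500.

Liestman, A.L., Peters, J.G., 1988. Broadcast networks of bounded degree. *SIAM Journal on Discrete Mathematics* 1, 531–540.

Lubotzky, A., Phillips, R., Sarnak, P., 1988. Ramanujan graphs. *Combinatorica* 8, 261–277.

McKay, B.D., 1981. Subgraphs of random graphs with specified degrees. *Congressus Numerantium* 33, 213–223.

Slater, P.J., Cockayne, E.J., Hedetniemi, S.T., 1981. Information dissemination in trees. *SIAM Journal on Computing* 10, 692–701.

Sudakov, B., Vondrák, J., 2010. A randomized embedding algorithm for trees. *Combinatorica* 30, 445–470.
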